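# A Short Proof That Two-Round EM Learns Mixtures of Bernoulli Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu, Wu and Wu [2] proved that two rounds of EM, with a pruning step between them, estimate well separated Bernoulli templates almost as accurately as if the examples were labeled. We give a short proof of their theorem, with the same algorithm and the same constants. Under their conditions, the convex hulls of the clusters have $\ell_1$ diameters smaller than their mutual distances. This one fact controls both rounds and the pruning, so there is no need to analyze how accurate the first round is. The proof also gives a stronger conclusion: each estimate is close to the sample mean of its cluster.

## 1. Introduction

The EM algorithm [4] is the usual way to fit a mixture model, but guarantees that it finds the true components are hard to obtain. Dasgupta and Schulman [3] gave one for well separated spherical Gaussians. Their algorithm starts with too many centers, runs one round of EM, prunes the centers, and runs one more round. Barbu, Wu and Wu [2], motivated by binary feature maps of images, carried the guarantee over to mixtures of binary templates under independent switching noise. Theirs is the only proof of that theorem known to us.

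Both analyses show that the first round brings the surviving estimates close to the true centers. The difficulty is that these estimates are weighted averages whose weights depend on the data. In [2], weighted averages are reduced to averages over subsets, a tail bound is proved for such an average, and a union bound is taken over all large subsets. The two E-steps are then analyzed separately.

In this paper we remove that part of the argument. Any weighted average of a cluster lies in the convex hull of the cluster, and we show that *any point near the hull* is a good enough estimate. The hulls are controlled by a single binomial count for each pair of examples. The same estimate then serves for both E-steps, and the same identity serves for both M-steps.

Separation of convex hulls was used by Ackerman and Dasgupta [1, Definition 5.5 and Theorem 5.6] as a hypothesis under which sequential $k$-means with extra centers succeeds. Here we derive a quantitative form of it from the conditions of [2]. A crude convexity bound is also mentioned in [3, Section 5], where it is set aside for a finer one. We retain several elementary steps from [3, Lemmas 5 and 10] and [2, Propositions 6, 7 and 9]: counting the initial templates, comparing likelihoods in the E-step, and the survival and farthest-point arguments in the pruning.

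Section 2 gives the algorithm and the theorem. Section 3 collects the basic facts, Section 4 follows the algorithm to the proof of the theorem, and Section 5 is a brief discussion. The lemmas and propositions are proved in the appendix.

## 2. Two-round EM and its guarantee

### 2.1 Model and algorithm

Write $D(\mathbf U,\mathbf V)=\sum_{s=1}^n|\mathbf U(s)-\mathbf V(s)|$ for the $\ell_1$ distance on $\mathbb R^n$. There are $k\ge2$ templates $\mathbf P_1,\dots,\mathbf P_k\in\{0,1\}^n$, with mixing weights $w_i\ge w_{\min}>0$ and separation $c=\min_{i\ne j}D(\mathbf P_i,\mathbf P_j)/n$.

Each of $m$ independent examples is produced by choosing $\mathbf P_i$ with probability $w_i$ and switching each component independently with probability $q\in(0,1/2)$. The cluster $S_i$ consists of the examples produced from $\mathbf P_i$. Examples are counted with multiplicity.

**Algorithm 1 (two-round EM [2]).**

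1. *Initialization.* Choose $l$ of the examples at random, without replacement, as $\mathbf T^{(0)}_1,\dots,\mathbf T^{(0)}_l$. Define $q_0\in[0,1/2]$ by
$$q_0(1-q_0)=\frac1{2n}\min_{h\ne h'}D(\mathbf T^{(0)}_h,\mathbf T^{(0)}_{h'}),$$
and put $\rho=q_0/(1-q_0)$.
2. *First round.* With $r=1$, compute
$$p^{(r)}_h(\mathbf x)=\frac{\rho^{D(\mathbf x,\mathbf T_h^{(r-1)})}}{\sum_{h'}\rho^{D(\mathbf x,\mathbf T_{h'}^{(r-1)})}},\qquad 
\mathbf T_h^{(r)}=\frac{\sum_{\mathbf x}p_h^{(r)}(\mathbf x)\,\mathbf x}{\sum_{\mathbf x}p_h^{(r)}(\mathbf x)}.\tag{2.1}$$
3. *Pruning.* Call $\mathbf T_h^{(1)}$ a *survivor* if $\frac1m\sum_{\mathbf x}p_h^{(1)}(\mathbf x)\ge\frac1{4l}$. Select any survivor. Until $k$ have been selected, add a survivor whose distance to the selected set is largest.
4. *Second round.* Apply (2.1) with $r=2$ to the $k$ selected templates.

Both E-steps in [2] use equal mixing weights and the likelihood $q_0^D(1-q_0)^{n-D}$, so cancelling common factors gives (2.1). Two degenerate cases need a convention. If $q_0=0$, the E-step is read as its limit when $\rho\downarrow0$. If the equation for $q_0$ has no solution, take $q_0=1/2$. As in the proof in [2], $\mathbf T_i^{(2)}$ denotes the weighted average itself, before any rounding to a binary vector.

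### 2.2 Notation

The theorem uses the following quantities.

- $\beta=(1-q)(4q+\sqrt q)$ and $B=\frac12(1-2q)\ln\frac1\beta$. As in [2], $B>0$ throughout, which means $\beta<1$.
- $\displaystyle E=\min\left(\frac14,\ \frac{c(1-2q)^2/2}{c(1-2q)^2+2(1-q)(q+\sqrt q)},\ \frac{3c(1-2q)/4-2q-4\sqrt{6ql/n}}{c(1-2q)+q+\sqrt q}\right)$.

The proof uses a few more.

- $w=w_{\min}$, so that $w\le 1/k\le1/2$.
- $d=nc$ is the smallest distance between two templates.
- $t=nE(c+q)/2$ is the deviation allowed in a binomial count.
- $g=d(1-2q)/4$ will be the margin by which the hulls are separated.
- $\eta=\beta^{g-4}$ will bound the weight that an example gives to a wrong template.
- $K_i$ is the set of points at $\ell_1$ distance at most $1$ from the convex hull of $S_i$.

### 2.3 Main result

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, and suppose that*

1. $\displaystyle l=\left\lceil\frac4{w_{\min}}\ln\frac2{\delta w_{\min}}\right\rceil$;
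2. $\displaystyle m\ge\max\left(8l,\ 16\ln n,\ \frac8{w_{\min}}\ln\frac{12k}\delta\right)$;
3. $\displaystyle c>\max\left(\frac4{nB}\ln\frac{5n}{\epsilon w_{\min}},\ \frac{\max(3(1-2q),2)}{3(1-2q)}\Big(4q+8\sqrt{\tfrac{6ql}n}\Big),\ \frac{\ln\frac{16l}{\min(6nq,1)}}{nB(1-2q)}\right)$;
4. $\displaystyle n>\max\left(\frac3{\min(c,0.5)E^2}\ln\frac{12(m+1)^2}\delta,\ \frac{6k}\delta\right)$.

*Then, with probability at least $1-\delta$, the outputs of Algorithm 1 can be numbered so that for every $i$*
$$D(\mathbf T_i^{(2)},\operatorname{mean}(S_i))\le\epsilon q,$$
*and consequently*
$$D(\mathbf T_i^{(2)},\mathbf P_i)\le D(\operatorname{mean}(S_i),\mathbf P_i)+\epsilon q.$$

The conditions and the last inequality are those of [2, Theorem 1], with $l$ rounded up if it is not an integer.

### 2.4 Sketch of the proof

With high probability, distances within a set $K_i$ are much smaller than distances between two such sets. When the current templates lie in these sets and meet all of them, an E-step therefore puts almost no weight on a wrong cluster. This applies to the initial templates. It follows that the survivors of the first round still lie in the sets $K_i$, and the pruning keeps one in each. The same E-step bound then applies again, and the second M-step nearly returns the cluster means.

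## 3. Basic facts

Apart from Markov's inequality, we use only the Chernoff bounds [6, Theorem 2.1]. For a binomial variable $X$ with mean $\lambda$, and $a>0$,
$$\Pr(X\ge\lambda+a)\le e^{-a^2/(2\lambda+2a/3)},\qquad \Pr(X\le\lambda-a)\le e^{-a^2/(2\lambda)}.\tag{3.1}$$

For a function $p$ on the examples, put $\|p\|=\sum_{\mathbf x}|p(\mathbf x)|$. If $p$ is nonnegative and nonzero, put $\mu_p=\sum_{\mathbf x}p(\mathbf x)\mathbf x/\|p\|$.

**Lemma 1 (Changing the weights).** *If $p,p'$ are nonnegative and nonzero, then*
$$D(\mu_p,\mu_{p'})\le n\,\frac{\|p-p'\|}{\|p\|}.$$

This is all we need to know about the M-step. From now on, the conditions of Theorem 1 are in force.

**Lemma 2 (Consequences of the conditions).**

- C1: $4q<c\le1$, $\ 0<E\le\frac14$, *and* $d(1-2q)-t\ge 2nq+t+g$.
- C2: $n>192$ *and* $g>24$.
- C3: $\eta\le\dfrac{\epsilon qw}{5n}$ *and* $\eta\le\dfrac1{4nl}$.

**Proposition 1 (Separation of the hulls).** *Let $\tau=2nq+t+2$. With probability at least $1-\delta/24$, for all $i,j$ and all $\mathbf T\in K_i$, $\mathbf T'\in K_j$,*
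$$D(\mathbf T,\mathbf T')\le\tau\quad\text{if } i=j,\qquad D(\mathbf T,\mathbf T')\ge\tau+g-4\quad\text{if } i\ne j.$$

Proposition 1 covers all weighted averages of a cluster at once, however the weights depend on the data.

## 4. Key steps of the proof

### 4.1 Initialization

Let $l_i$ be the number of initial templates drawn from $S_i$.

**Proposition 2.** *With probability at least $1-11\delta/12$, both of the following hold.*

*a) For every $i$, $\ 1\le l_i\le\frac{15}8lw_i$ and $|S_i|\ge\frac12mw_i$.*

*b) $\rho\le\beta$.*

The conclusions of Propositions 1 and 2 hold together with probability at least $1-\delta$. We assume them for the rest of this section, which is deterministic.

### 4.2 First round of EM

**Proposition 3.** *Let $r\in\{1,2\}$. Suppose that every template entering round $r$ lies in some $K_j$, and that every $K_j$ contains one of them. If $\mathbf x\in S_i$ and $\mathbf T_h^{(r-1)}\in K_j$ with $j\ne i$, then $p_h^{(r)}(\mathbf x)\le\eta$.*

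Since $S_i\subset K_i$ and $l_i\ge1$, this applies to the first round. It prevents the survivors from drifting away from their clusters.

**Proposition 4.** *If $\mathbf T_h^{(0)}\in S_i$ and $\mathbf T_h^{(1)}$ is a survivor, then $\mathbf T_h^{(1)}\in K_i$.*

### 4.3 Pruning

**Proposition 5.** *Every $K_i$ contains a survivor, and the pruning selects exactly one survivor from each $K_i$.*

We number the selected templates so that $\mathbf T_i^{(1)}\in K_i$.

### 4.4 Second round of EM

*Proof of Theorem 1.* By Proposition 5, Proposition 3 applies with $r=2$. Hence $p_i^{(2)}\le\eta$ outside $S_i$, while $1-p_i^{(2)}=\sum_{j\ne i}p_j^{(2)}\le k\eta$ on $S_i$.

Apply Lemma 1 with $p$ the indicator of $S_i$ and $p'=p_i^{(2)}$. Using $k\le1/w$, $|S_i|\ge mw/2$ and C3, we get
$$D(\operatorname{mean}(S_i),\mathbf T_i^{(2)})\le n\,\frac{|S_i|k\eta+m\eta}{|S_i|}\le\frac{3n\eta}w\le\epsilon q.$$
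The last inequality of the theorem follows by the triangle inequality. $\Box$

## 5. Discussion

At the separation assumed in [2], the first round does not have to improve the initial templates. It only has to keep them near the hulls of their clusters. The proof also shows that three of the hypotheses can be dropped, since it never uses the last two bounds in condition 2 or the last bound in condition 3.

Very small noise levels need some care. Proposition 2(b) of [2] bounds the probability that $|D(\mathbf x,\mathbf P)-nq|>\epsilon n\sqrt q$ by $2e^{-n\epsilon^2/3}$. This fails for $q=n^{-2}$, $\epsilon=1/4$ and large $n$, because a single switch already causes such a deviation and has probability about $1/n$. We control $q_0$ by Markov's inequality instead, so the present proof covers arbitrarily small $q$.

## Appendix: Proofs

*Proof of Lemma 1.* Since $\sum_{\mathbf x}p'(\mathbf x)(\mathbf x-\mu_{p'})=0$,
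$$\|p\|\,(\mu_p-\mu_{p'})=\sum_{\mathbf x}\big(p(\mathbf x)-p'(\mathbf x)\big)(\mathbf x-\mu_{p'}).$$
Both $\mathbf x$ and $\mu_{p'}$ lie in $[0,1]^n$, so $D(\mathbf x,\mu_{p'})\le n$. $\Box$

*Proof of Lemma 2.*

C1. The second bound in condition 3 gives $c>4q$ and $E>0$. As $c\le1$, we have $q<1/4$, and so $\sqrt q\ge2q$. The last denominator in $E$ is therefore at least $c+q$, which gives $E(c+q)\le\frac34c(1-2q)-2q$. Multiplying by $n$ yields $2t\le3g-2nq$. This is the claim, because $d(1-2q)=4g$.

C2. Condition 4 gives $n\ge d>48\ln(12(m+1)^2)>192$. Hence $g>d/8>24$.

C3. Put $u=\epsilon w/(5n)$. The first bound in condition 3 says that $\beta^{g/2}=e^{-dB/4}<u$. By C2, $g-4\ge2+3g/4$, so
$$\eta\le\beta^2u^{3/2}.$$
Since $\beta\le3\sqrt q$ and $\sqrt u\le1/9$, we get $\eta\le qu$, which is the first claim.

For the second, condition 1 and $\ln x\le\sqrt x$ give $l\le\frac5w\sqrt{\frac2{\delta w}}$. Condition 4 gives $n\delta>12$. Thus
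$$4nl\eta\le4n\cdot\frac5w\sqrt{\frac2{\delta w}}\,\Big(\frac w{5n}\Big)^{3/2}=\sqrt{\frac{32}{5n\delta}}<1.\qquad\Box$$

*Proof of Proposition 1.* Condition on the cluster memberships. For each pair $i\ne j$, fix a set $\Delta_{ij}=\Delta_{ji}$ of exactly $d$ coordinates on which $\mathbf P_i$ and $\mathbf P_j$ differ.

For a pair of examples $\mathbf x\in S_i$, $\mathbf y\in S_j$, let $X(\mathbf x,\mathbf y)$ be the total number of switches in the two examples. We count over all coordinates if $i=j$, and over $\Delta_{ij}$ if $i\ne j$. This variable is binomial, with mean $\lambda=2nq$ or $\lambda=2dq$ respectively.

By C1, $(c+q)^2\ge6cq$ and $t\le n(c+q)/8$. So in both cases
$$2\lambda+\frac{2t}3\le n\Big(4q+\frac{c+q}{12}\Big)\le\Big(\frac23+\frac1{12}\Big)\frac{n(c+q)^2}{c}=\frac{3t^2}{dE^2}.$$
By (3.1) and condition 4,
$$\Pr(X\ge\lambda+t)\le e^{-dE^2/3}\le\frac{\delta}{12(m+1)^2}.$$
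With probability at least $1-\delta/24$, therefore, $X\le\lambda+t$ for all $\binom m2$ pairs. Assume this.

Let $\mathbf U=\sum a_{\mathbf x}\mathbf x$ and $\mathbf V=\sum b_{\mathbf y}\mathbf y$ be convex combinations of $S_i$ and $S_j$. Then
$$\mathbf U-\mathbf V=\sum_{\mathbf x\in S_i,\ \mathbf y\in S_j}a_{\mathbf x}b_{\mathbf y}(\mathbf x-\mathbf y)$$
is a convex combination of the differences $\mathbf x-\mathbf y$.

If $i=j$, each nonzero difference has $\ell_1$ norm at most $X(\mathbf x,\mathbf y)\le2nq+t$. Hence $D(\mathbf U,\mathbf V)\le2nq+t$.

If $i\ne j$, consider the linear function
$$\varphi(\mathbf z)=\sum_{s\in\Delta_{ij}}\big(\mathbf P_i(s)-\mathbf P_j(s)\big)\mathbf z(s).$$
We have $\varphi(\mathbf P_i-\mathbf P_j)=d$, and each switch in $\Delta_{ij}$ lowers this value by one. Thus $\varphi(\mathbf x-\mathbf y)=d-X(\mathbf x,\mathbf y)\ge d(1-2q)-t$. The coefficients of $\varphi$ are at most $1$ in absolute value, so linearity and C1 give
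$$D(\mathbf U,\mathbf V)\ge\varphi(\mathbf U-\mathbf V)\ge d(1-2q)-t\ge2nq+t+g.$$
Passing from the hulls to $K_i$ and $K_j$ changes each of the two bounds by at most $2$. $\Box$

*Proof of Proposition 2.*

a) The initial templates are $l$ independent draws from the mixture. Put $v=e^{-lw/4}\le\delta w/2\le1/4$. Then $\Pr(l_i=0)\le e^{-lw}=v^4$. By (3.1) and $m\ge8l$,
$$\Pr\big(l_i>\tfrac{15}8lw_i\big)\le e^{-lw_i/4}\le v,\qquad \Pr\big(|S_i|<\tfrac12mw_i\big)\le e^{-mw_i/8}\le v^4.$$
So a) fails with probability at most $k(v+2v^4)\le\frac\delta2\big(1+\frac1{32}\big)<\frac{2\delta}3$.

b) Condition on the memberships, and pair off the initial templates within each cluster. At most $k$ are left over. Since $l\ge4k\ln(4/\delta)$ and $k\ge2$, there are at least $(l-k)/2\ge3\ln(4/\delta)$ pairs.

The distances within these disjoint pairs are independent, and each has mean $2nq(1-q)$. By Markov's inequality, each exceeds $n\beta/2$ with probability at most $4q/(4q+\sqrt q)\le2/3$. All of them do so with probability at most $(2/3)^{3\ln(4/\delta)}\le\delta/4$.

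Outside this event, the right side of the equation defining $q_0$ is at most $\beta/4<1/4$. So the equation has a solution $q_0<1/2$, and
$$\rho=\frac{q_0(1-q_0)}{(1-q_0)^2}\le4q_0(1-q_0)\le\beta.$$
The two failure probabilities add up to at most $11\delta/12$. $\Box$

*Proof of Proposition 3.* Choose a template $\mathbf T_{h'}^{(r-1)}\in K_i$, and keep only its term in the denominator of the E-step. Since $\mathbf x\in K_i$, Proposition 1 and $\rho\le\beta<1$ give
$$p_h^{(r)}(\mathbf x)\le\rho^{D(\mathbf x,\mathbf T_h^{(r-1)})-D(\mathbf x,\mathbf T_{h'}^{(r-1)})}\le\beta^{g-4}=\eta.$$
The bound also holds in the limit $\rho\downarrow0$. $\Box$

*Proof of Proposition 4.* Let $p=p_h^{(1)}$, so that $\|p\|\ge m/(4l)$. Let $p'$ equal $p$ on $S_i$ and $0$ elsewhere. By Proposition 3 and C3,
$$\|p-p'\|\le m\eta\le\|p\|/n.$$
In particular $p'\neq0$, and $\mu_{p'}$ lies in the convex hull of $S_i$. Lemma 1 gives $D(\mathbf T_h^{(1)},\mu_{p'})\le1$. $\Box$

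*Proof of Proposition 5.* By Proposition 3, C2 and C3, each example in $S_i$ gives total weight at least $1-l\eta\ge15/16$ to the $l_i$ templates initialized in $S_i$. By Proposition 2(a), one of these templates satisfies
$$\frac1m\sum_{\mathbf x}p_h^{(1)}(\mathbf x)\ge\frac{15}{16}\cdot\frac{|S_i|}{m\,l_i}\ge\frac{15}{16}\cdot\frac{w_i/2}{15lw_i/8}=\frac1{4l}.$$
It is a survivor, and it lies in $K_i$ by Proposition 4.

The selection is the farthest-point rule, which [3] attributes to [5]. By Proposition 4, every survivor lies in one of the sets $K_j$, and these sets are disjoint by Proposition 1. While fewer than $k$ survivors have been selected, some $K_i$ contains no selected point. Its survivors are at distance at least $\tau+g-4>\tau$ from the selected set. A survivor in an already represented $K_j$ is at distance at most $\tau$ from that set. Hence each selection comes from a new $K_i$. $\Box$
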